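\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newcommand{\bx}{\boldsymbol{x}}
\newcommand{\bb}{\boldsymbol{\beta}}
\newcommand{\bt}{\boldsymbol{\theta}}
\newcommand{\bu}{\boldsymbol{u}}
\newcommand{\bv}{\boldsymbol{v}}
\newcommand{\bd}{\boldsymbol{d}}
\newcommand{\bz}{\boldsymbol{z}}
\newcommand{\be}{\boldsymbol{e}}
\newcommand{\eps}{\varepsilon}
\newcommand{\KL}{d_{KL}}

\begin{document}

\title{\textbf{Mislabelled rare events in high-dimensional logistic regression with normal covariates: the exact breakdown level and the minimax rate}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Estimators based on the density power divergence (DPD) are meant to protect sparse logistic regression against wrong labels. We determine how much protection is possible when one class is rare. The $k$ covariates are independent standard normal, the baseline odds lie in $[p,2p]$, and the slope is $s$-sparse with norm in $[B,2B]$, for a fixed $B$. Each label is reversed with an unknown, covariate-dependent probability of at most $\eps$. Both $1/p$ and $N=np/(s\log k)$ grow at least as a power of the sample size $n$.

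For every fixed DPD parameter and any penalty weights, the population slope of the adaptive DPD Lasso tends to zero when $\eps\to0$ and $\eps/p\to\infty$. The limit for general estimators is much higher:
\[
\eps^*=p\exp\big(B^2+B\sqrt{2\log N}\big).
\]
For any fixed $\gamma\in(0,1)$, the slope can be estimated consistently if $\eps\le(1-\gamma)\eps^*$, whereas the minimax error is asymptotically at least $B$ if $\eps\ge(1+\gamma)\eps^*$. We find the minimax rate, up to constants, for $pe^{-O(\sqrt{\log n})}\le\eps\le(1-\gamma)\eps^*$. In this range, if $\eps/p$ is below an explicit constant, a linear-time estimator attains the rate within a factor $(\log n)^{1/4}$. If $\eps/p\to\infty$ and $s$ grows as a power of $n$, no statistical query algorithm whose number of queries and inverse tolerance are polynomial in $n$ is uniformly consistent.
\end{abstract}

\section{Introduction}\label{sec1}

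In many binary classification problems, such as screening for a disease, one class is much less frequent than the other. The logistic model gives a subject with covariates $\bx\in\mathbb R^k$ the probability
\[
\pi_{\bt}(\bx)=\pi(\beta_0+\bx^T\bb),\qquad \pi(t)=\frac{e^t}{1+e^t},\qquad \bt=(\beta_0,\bb),
\]
of being a case. Rare events correspond to baseline odds $e^{\beta_0}$ of a small order $p$. With correct labels, the precision of inference then depends on the expected number of cases, of order $np$, rather than on $n$; see Owen (2007) and Wang (2020).

Wrong labels are especially harmful in this situation. If a fraction $\eps$ of the labels is reversed, the mislabelled controls are as numerous as the true cases once $\eps$ is of order $p$. Resistant methods for mislabelled binary data go back at least to Copas (1988). More recent proposals use bounded losses, as in Chi and Scott (2014), Hung et al.\ (2018) and Bianco et al.\ (2022). Basu et al.\ (2021) combined the DPD loss of Basu et al.\ (1998) with an adaptively weighted Lasso penalty. They studied the influence function and the clean-data oracle properties of this AW-DPD-LASSO estimator, and tested it on normal covariates with randomly reversed labels. They left the theory under contamination open. We ask how far its robustness can be improved when the events are rare.

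The closest earlier work is that of Diakonikolas et al.\ (2026) on linear regression with clean normal covariates and contaminated responses. They showed that clean covariates allow a gain of logarithmic order over the rate in Huber's model, and gave evidence that this gain is not available in polynomial time. Ma et al.\ (2024) found a related gain for a normal mean with data missing not at random. For binary responses, Chen et al.\ (2020) and Chandrasekaran et al.\ (2025) bound the classification error in generalized linear models under the bounded noise of Massart and N\'ed\'elec (2006). Such bounds say little about the slope in our setting, because the rule that calls everyone a control already has error $O(p+\eps)$.

With rare events the gain from clean covariates is larger than any power of $\log n$, and it ends at a sharp threshold. The reason is that the risk $\pi_{\bt}$ grows exponentially in the direction of $\bb$, while the probability of a wrong label stays below $\eps$. Among the subjects at highest risk, nearly all reported cases are therefore real. The use of extreme covariate values is familiar from identification at infinity (Chamberlain, 1986) and from the estimation of label noise rates (Liu and Tao, 2016). Our contribution is to find exactly how much it yields when the direction is unknown and high-dimensional.

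We work with normal covariates and polynomially small prevalence (Section~\ref{sec2}). We first show that the AW-DPD-LASSO functional has bias at least of order $\min(1,\eps/p)$ (Section~\ref{sec3}). We then obtain the largest contamination level that any estimator can tolerate, with its exact constant, and the minimax rate in a range below it (Section~\ref{sec4}). Finally, we show that a linear-time algorithm obtains almost all of the gain when $\eps/p$ is moderate, in contrast with linear regression, and that a computational barrier appears when $\eps/p\to\infty$ (Section~\ref{sec5}). All proofs are in the Supplementary Material.

\section{Logistic regression with rare and mislabelled events}\label{sec2}

We observe $n$ independent copies of $(Y,\bx)$, where $\bx\sim N(\boldsymbol 0,\boldsymbol I_k)$. A label is drawn from the logistic model and is then reversed with probability $f(\bx)$, so that
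\begin{equation}\label{model}
\Pr(Y=1\mid\bx)=\eta(\bx)=\pi_{\bt}(\bx)+f(\bx)\{1-2\pi_{\bt}(\bx)\},\qquad 0\le f\le\eps\le\tfrac12 .
\end{equation}
The measurable function $f$ is unknown. We write $P_{\bt,f}$ for the law of one observation. The choice $f\equiv\eps$ is the response contamination used by Basu et al.\ (2021).

For a fixed $B>0$ and integers $2\le s\le k$, the parameter space is
\[
\Theta_n=\{\bt:\ p\le e^{\beta_0}\le 2p,\ \ B\le\|\bb\|\le 2B,\ \ \|\bb\|_0\le s\},
\]
where $\|\cdot\|$ is the Euclidean norm and $\|\cdot\|_0$ counts the non-zero entries. The quantities $p,s,k,\eps$ may depend on $n$. Put
\[
r=\frac{\eps}{p},\qquad N=\frac{np}{s\log k},\qquad H=\sqrt{2\log N},\qquad H_1=\sqrt{2\log(np)} .
\]
Up to constants, $r$ bounds the ratio of mislabelled controls to true cases, and $N$ is the number of cases per effective parameter. We use two assumptions.

\begin{itemize}
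\item[\textbf{(A1)}] For a fixed $a>0$, we have $p\le n^{-a}$ and $N\ge n^a$.
\item[\textbf{(A2)}] For a fixed $K\ge0$, we have $r\ge e^{-KH}$.
\end{itemize}

Assumption (A1) allows fixed $k$, dense models with $s=k$, and models in which $\log k$ is a power of $n$. It implies that $H\le H_1$ and that both are of order $\sqrt{\log n}$. Assumption (A2) restricts attention to contamination that dominates the sampling error. Our results are expressed through
\begin{equation}\label{scales}
\eps^*=pe^{B^2+BH},\qquad \delta=re^{-BH},\qquad \delta_1=re^{-BH_1}.
\end{equation}
All statements are for large $n$ and are uniform in $\bt\in\Theta_n$ and $f$. The constants $c,C>0$ depend only on the quantities declared fixed and may change between occurrences.

\section{Robustness: the bias of the DPD functional}\label{sec3}

Up to a positive factor, the DPD loss $\rho_\alpha(t,y)$ with parameter $\alpha\ge0$ has derivative
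\[
\frac{\partial\rho_\alpha}{\partial t}(t,y)=W_\alpha(t)\{\pi(t)-y\},\qquad
W_\alpha(t)=\frac{e^{\alpha t}+e^t}{(1+e^t)^{1+\alpha}} .
\]
The likelihood corresponds to $\alpha=0$. The AW-DPD-LASSO functional minimizes
\begin{equation}\label{Q}
E\,\rho_\alpha(\beta_0'+\bx^T\bb',Y)+\lambda\sum_{j=1}^k w_j|\beta_j'|
\end{equation}
over $(\beta_0',\bb')\in\mathbb R^{k+1}$. The weights $w_j\ge0$ come from an initial estimator. We allow them to be arbitrary.

\begin{theorem}\label{thmDPD}
Fix $\alpha\ge0$. Suppose that $f\equiv\eps$ and $p+\eps\to0$. There is $\kappa=\kappa(\alpha)>0$ such that, for all $\lambda\ge0$ and all weights, every local minimizer of (\ref{Q}) satisfies
\[
\|\bb'\|\le\frac{\|\bb\|}{1+\eps\exp(-\beta_0-3\|\bb\|^2/2)}+C(p+\eps)^\kappa .
\]
In particular, $\|\bb'\|\to0$ if $r\to\infty$. Under (A1), (A2) and $\eps\le\eps^*$, we have $\|\bb'-\bb\|\ge c\min(1,r)$.
\end{theorem}

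Increasing $\alpha$ helps only by a constant factor. For small risks, $W_\alpha(t)$ behaves like $e^{\min(\alpha,1)t}$. This weight shifts the distribution of the covariates by at most $\|\bb'\|$, whereas the most reliable labels lie at a distance of order $\sqrt{\log n}$.

\begin{remark}
If the covariates may also be contaminated, no estimator improves on the order $\min(1,r)$. Indeed, two clean models with the same intercept have total variation distance at most $Cp\|\bb-\bb'\|$, so the two-point argument of Chen et al.\ (2018) applies. The improvements below depend on the covariates being clean.
\end{remark}

\section{Minimax properties}\label{sec4}

Define the minimax error
\[
\mathcal R_n(\eps)=\inf_{\widehat{\bb}}\ \sup_{\bt\in\Theta_n,\ 0\le f\le\eps}\big(E\|\widehat{\bb}-\bb\|^2\big)^{1/2},
\]
where the estimator may use $p$, $B$, $s$ and $\eps$. The following theorem is our main result.

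\begin{theorem}\label{thmMain}
Suppose that (A1) holds, and fix $\gamma\in(0,1)$.
\begin{itemize}
\item[(a)] If (A2) holds and $\eps\le(1-\gamma)\eps^*$, then
\[
\mathcal R_n(\eps)\asymp\frac{\delta}{\sqrt H}+\min\Big(\delta_1,\frac1H\Big).
\]
\item[(b)] If $\eps\ge(1+\gamma)\eps^*$, then $\liminf_n\mathcal R_n(\eps)\ge B$. This remains true if $\beta_0=\log p$ and $\|\bb\|=B$ are known.
\end{itemize}
\end{theorem}

Since $\mathcal R_n$ is monotone, part (a) gives $\mathcal R_n(\eps)=O((\log n)^{-1/4})$ for every $\eps\le(1-\gamma)\eps^*$. On the sphere $\|\bb\|=B$, the bound in (b) is the error of the estimator $\widehat{\bb}=\boldsymbol0$. An arbitrarily small relative change of $\eps$ around $\eps^*$ thus separates consistent estimation from no improvement on that estimator.

The threshold has a simple meaning. When $\beta_0=\log p$ and $\|\bb\|=B$, the expected number of true cases whose risk exceeds $\eps^*$ equals $s\log k$, up to logarithmic factors.

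The two terms in (a) come from the direction and the length of $\bb$, respectively. For example, if $r$ is constant and $s\log k$ is at most a power of $\log n$, then
\[
\mathcal R_n(\eps)\asymp\exp\big(-B\sqrt{2\log(np)}\big),
\]
while the bias in Theorem~\ref{thmDPD} does not tend to zero.

We now describe the two estimators used for the upper bound. Each is computed from a subsample of size $m=\lfloor n/4\rfloor$.

The first is a minimum distance estimator in the spirit of Yatracos (1985). Let $\mathcal A$ be the class of intersections of four closed half-spaces whose normal vectors are $2s$-sparse. For $A\in\mathcal A$, let $m_A$ be the number of observations with $\bx_i\in A$ and let $Y_A$ be the sum of their labels. Put
\[
V=15s\log(kn),\qquad \operatorname{pen}(A)=2\sqrt{VY_A}+4V,
\]
and let $\widetilde{\bt}=(\widetilde\beta_0,\widetilde{\bb})$ minimize over $\Theta_n$ the criterion
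\begin{equation}\label{md}
D(\bt')=\max_{A\in\mathcal A,\ m_A\ge1}\ \frac1{m_A}\bigg\{\Big|Y_A-\sum_{\bx_i\in A}\pi_{\bt'}(\bx_i)\Big|-\operatorname{pen}(A)\bigg\}.
\end{equation}
Division by $m_A$ gives a sparsely populated region as much influence as the centre of the data. This estimator does not use $\eps$.

The second estimator refines a given unit vector $\bd$, using only the subjects for whom $t_i=\bd^T\bx_i$ is near a high level $h$. Let $\phi$ be the standard normal density and $U_h(t)=I(h\le t\le h+1)/\phi(t)$. Define
\[
M_h=\frac1m\sum_iY_iU_h(t_i),\qquad
\boldsymbol G_h=\frac1m\sum_iY_iU_h(t_i)(\bx_i-t_i\bd),
\]
and
\begin{equation}\label{tail}
\widehat b(\bd,h)=\log\frac{M_h}{M_{h-1}},\qquad
\boldsymbol T(\bd,h)=\Big[\widehat b(\bd,h)\,\bd+\frac{\boldsymbol G_h}{M_h}\Big]_s .
\end{equation}
Here $[\bz]_s$ keeps the $s$ entries of largest absolute value and sets the others to zero. The levels will be $H-C_0$ and $H_1-C_0$, where
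\[
C_0=2(K+B)+2 .
\]
Every final estimate is projected onto the ball of radius $2B$, and is set to zero if it is undefined.

\section{Computational algorithm and its limits}\label{sec5}

Direct minimization of (\ref{md}) involves a search over supports. For moderate $r$ this search can be avoided, because (\ref{tail}) needs only a starting direction whose correlation with $\bb$ is bounded below by a positive constant.

\medskip
\noindent\textbf{Algorithm 1} (each step uses a new subsample of size $m$).
\begin{enumerate}
\item Compute $\bz=(mp)^{-1}\sum_iY_i\bx_i$. Keep its $\min(k,\lceil s\log n\rceil)$ entries of largest absolute value, and normalize the result to a unit vector $\bd_0$.
\item Compute $\boldsymbol T(\bd_0,H-C_0)$ and normalize it to a unit vector $\bd_1$.
\item Return $\widehat{\bb}=\boldsymbol T(\bd_1,H-C_0)$.
\end{enumerate}

\begin{theorem}\label{thmAlg}
Suppose that (A1) and (A2) hold.
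\begin{itemize}
\item[(a)] If $r\le(1-\gamma)Be^{B^2/2}/\phi(0)$ for a fixed $\gamma\in(0,1)$, then Algorithm 1 uses $O(nk)$ arithmetic operations and satisfies $(E\|\widehat{\bb}-\bb\|^2)^{1/2}\le C\delta$.
\item[(b)] For every fixed $\bar r$ there is an integer $J=J(\bar r,B)$ with the following property. If $r\le\bar r$ and $np\ge k^Jn^a$, the same error bound is attained in polynomial time by changing Step 1.
\end{itemize}
\end{theorem}

By Theorem~\ref{thmMain}, this error is within a factor $O((\log n)^{1/4})$ of the minimax error. It is within a constant factor when $s\log k\le e^{O(\sqrt{\log n})}$, because then $H_1-H=O(1)$.

The restriction to bounded $r$ cannot be removed within the statistical query model of Kearns (1998). In that model an algorithm successively chooses functions $q(\bx,y)$ with values in $[-1,1]$. For each, it receives a number within a tolerance $\tau$ of $Eq(\bx,Y)$.

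\begin{theorem}\label{thmSQ}
Suppose that (A1) holds, that $r\to\infty$, and that $s\ge n^{a'}$ for a fixed $a'>0$. Fix $L>0$, and consider a possibly randomized algorithm making at most $e^{\sqrt s/5}$ queries of tolerance $n^{-L}$. There are $\bt\in\Theta_n$ with $\|\bb\|=B$, a function $0\le f\le\eps$, and valid answers to the queries for which
\[
E\|\widehat{\bb}-\bb\|^2\ge B^2-o(1).
\]
\end{theorem}

\section{Concluding remarks}

Under (A1) and (A2) there are three levels of resistance to mislabelling. The bias of the AW-DPD-LASSO functional vanishes only if $\eps=o(p)$. A linear-time estimator tolerates $\eps$ up to an explicit multiple of $p$ and is nearly minimax there. Without computational restrictions, the limit is exactly $\eps^*$, which exceeds $p$ by more than any power of $\log n$.

These results are asymptotic. They rely on normal covariates and on the validity of the logistic model in the upper tail. Theorem~\ref{thmDPD} concerns the population functional, and Theorem~\ref{thmSQ} concerns statistical query algorithms only. We have not determined the rate when (A2) fails, nor whether a fast algorithm can always remove the factor $(\log n)^{1/4}$.

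\newpage
\appendix
\begin{center}\textbf{\Large Supplementary Material}\end{center}

We repeatedly use $0\le e^t-\pi(t)\le e^{2t}$ and $|\eta-\pi_{\bt}|\le\eps$. We also use the following consequence of (A1):
\begin{equation}\label{small}
\pi_{\bt}(\bx)\le e^{\beta_0+\bx^T\bb}\le n^{-a/2}\quad\text{whenever }\bt\in\Theta_n\text{ and }\bx^T\bb\le CH .
\end{equation}
Similarly, $\eps^*\le n^{-a/2}$. Finally, $\log n=O(H^2)$ and $\log(kn)=O(H^2\log k)$.

\section{Calculations for the DPD functional}

We prove Theorem~\ref{thmDPD}. Assume that $b'=\|\bb'\|>0$, since otherwise the bound is trivial. Put
\[
t=\bx^T\bb'/b',\qquad S'=\beta_0'+b't,\qquad S=\beta_0+\bx^T\bb .
\]
The intercept is not penalized, and the penalty is non-decreasing along the ray through $\bb'$. Local minimality therefore gives
\begin{equation}\label{stat}
E\big[W_\alpha(S')\{\pi(S')-\eta\}\big]=0,\qquad
E\big[W_\alpha(S')\{\pi(S')-\eta\}(t-t_0)\big]\le0\quad\text{for all }t_0\in\mathbb R .
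\end{equation}

\emph{The slope satisfies $b'\le\|\bb\|$.}
Let $\bar\pi(t)=E[\pi(S)\mid t]$ and $\bar\eta(t)=E[\eta\mid t]=\eps+(1-2\eps)\bar\pi(t)$. By Jensen's inequality, and because $\bar\eta$ is at least as close to $1/2$ as $\bar\pi$,
\[
\Big|\frac{d\bar\eta}{dt}\Big|\le\|\bb\|\,E[\pi(S)\{1-\pi(S)\}\mid t]\le\|\bb\|\,\bar\pi(1-\bar\pi)\le\|\bb\|\,\bar\eta(1-\bar\eta).
\]
Hence $\operatorname{logit}\bar\eta$ is $\|\bb\|$-Lipschitz. If $b'>\|\bb\|$, then $\pi(S')-\bar\eta(t)$ has the sign of $t-t_0$ for some $t_0$. This contradicts (\ref{stat}).

\emph{The fitted odds are small.}
Put $\bar\alpha=\min(\alpha,1)$. The formula for $W_\alpha$ shows that, for all real $y$,
\begin{equation}\label{W}
W_\alpha(y)\asymp e^{-\bar\alpha|y|},\qquad
\Big|\frac{W_\alpha(y)}{c_\alpha e^{\bar\alpha y}}-1\Big|\le Ce^{\kappa y}.
\end{equation}
Here $c_\alpha=1$ and $\kappa=\min(1,|1-\alpha|)$ for $\alpha\ne1$, while $c_\alpha=2$ and $\kappa=1$ for $\alpha=1$. Restricting the first expectation below to $0\le t\le1$, and using $b'\le2B$ and $\eta\le e^S+\eps$, we get
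\[
ce^{-\bar\alpha|\beta_0'|}\pi(\beta_0')\le E[W_\alpha(S')\pi(S')]=E[W_\alpha(S')\eta]\le Ce^{-\bar\alpha|\beta_0'|}(p+\eps).
\]
Since $p+\eps\to0$, it follows that $e^{\beta_0'}\le C(p+\eps)$.

\emph{Solution of the equations.}
Divide (\ref{stat}) by $c_\alpha Ee^{\bar\alpha S'}$ and take $t_0=\bar\alpha b'$. Replace $W_\alpha(S')$ by $c_\alpha e^{\bar\alpha S'}$, and replace $\pi(S')-\eta$ by $e^{S'}-e^S-\eps$. By (\ref{W}) and the two bounds just proved, the total error is $O((p+\eps)^{1+\kappa})$. The remaining expectations are taken under $N(\bar\alpha\bb',\boldsymbol I_k)$. With
\[
\nu'=e^{\beta_0'+(\bar\alpha+1/2)b'^2},\qquad \nu=e^{\beta_0+\|\bb\|^2/2+\bar\alpha\bb^T\bb'},
\]
they give
\[
\nu'=\nu+\eps+O((p+\eps)^{1+\kappa}),\qquad
\nu'b'\le\nu\,\bb^T\bb'/b'+O((p+\eps)^{1+\kappa}).
\]
As $\nu\asymp p$, we conclude that $b'\le\|\bb\|\nu/(\nu+\eps)+O((p+\eps)^\kappa)$. The stated bound follows from $\nu\le e^{\beta_0+3\|\bb\|^2/2}$. Under (A1), (A2) and $\eps\le\eps^*$, the remainder is $O(n^{-a\kappa/2})=o(\min(1,r))$, which gives the last assertion. \qed

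\section{Auxiliary lemmas}

The first two lemmas are used for the lower bounds. Matching many contaminated laws at once, outside a set of small probability, is also the strategy of Diakonikolas et al.\ (2026). We write $\KL$ for the Kullback--Leibler divergence. For Bernoulli laws with means $\eta$ and $\eta_*$, it is at most $(\eta-\eta_*)^2/\{\eta_*(1-\eta_*)\}$.

\begin{lemma}\label{lemInfo}
Assume (A1). Let $(s',k')$ be $(s,k)$ or $(s-1,k-1)$, and choose $s'$ disjoint blocks of $\ell=\lfloor k'/s'\rfloor$ coordinates. Let $\boldsymbol\xi_1,\dots,\boldsymbol\xi_{s'}$ be independent, with $\boldsymbol\xi_j$ uniform on the $2\ell$ signed basis vectors of block $j$. Put $\bv=\sum_j\boldsymbol\xi_j/\sqrt{s'}$. Suppose that the data have law $P_{\bv}^n$ given $\bv$, and that a single law $P_*$ satisfies
\[
\max_{\bv}\KL(P_{\bv}^n,P_*^n)\le Ce^{-cH}s\log k .
\]
Then every estimator satisfies $E\|\widehat{\bv}-\bv\|^2\ge1-o(1)$.
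\end{lemma}

\begin{proof}
Let $F(y)=y\log y-y+1$. The ratio
\[
\frac{F(y)}{(y-1)^2}=\int_0^1\frac{1-z}{1+z(y-1)}\,dz
\]
is decreasing. Put $M=2\ell$, and note that $F(M)/M\ge(\log M)/4$ because $M\ge2$. Any distribution $(q_i)$ on $M$ points thus has divergence from the uniform distribution equal to
\[
\frac1M\sum_iF(Mq_i)\ge\frac{F(M)}M\sum_i(q_i-1/M)^2\ge\frac{\log M}4\sum_i(q_i-1/M)^2 .
\]
The mean of a signed basis vector drawn from $(q_i)$ has squared norm at most $2\sum_i(q_i-1/M)^2$.

Apply these bounds to the posterior law of each $\boldsymbol\xi_j$. By independence, the mutual informations of the $\boldsymbol\xi_j$ with the data sum to at most that of $\bv$, which is at most $\max_{\bv}\KL(P_{\bv}^n,P_*^n)$. Since $k\le Ms\le Mn$, we obtain
\[
E\big\|E[\bv\mid\text{data}]\big\|^2\le\frac{8Ce^{-cH}s\log k}{s'\log M}=O(e^{-cH}\log n)=o(1).
\]
The Bayes risk is one minus the left-hand side.
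\end{proof}

\begin{lemma}\label{lemMatch}
Assume (A1) and (A2). Let $\bt,\bt_*\in\Theta_n$, let $\mathcal E$ be a plane through the origin containing both slopes, and let $H\le h=O(H)$. Suppose that $|\pi_{\bt}(\bx)-\pi_{\bt_*}(\bx)|\le\eps/4$ whenever the projection $\bx_{\mathcal E}$ has norm at most $h$. Then there is $0\le f\le\eps$ such that
\[
\KL(P_{\bt,f}^n,P_{\bt_*,\eps/2}^n)\le32\,np\,e^{(K+4B)h-h^2/2}.
\]
\end{lemma}

\begin{proof}
Let $\eta_*=\pi_{\bt_*}+(\eps/2)(1-2\pi_{\bt_*})$. Where $\|\bx_{\mathcal E}\|\le h$, take $f=(\eta_*-\pi_{\bt})/(1-2\pi_{\bt})$. By (\ref{small}), this lies between $\eps/4-o(\eps)$ and $3\eps/4+o(\eps)$, and it gives $\eta=\eta_*$.

Elsewhere take $f=\eps/2$. There $|\eta-\eta_*|\le2pe^{2B\|\bx_{\mathcal E}\|}$ and $\eta_*(1-\eta_*)\ge\eps/4$. The divergence is therefore at most
\[
\frac{16np}{r}\int_h^\infty ye^{4By-y^2/2}\,dy\le\frac{32np}{r}\,e^{4Bh-h^2/2},
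\]
where we used $y\le2(y-4B)$ for $y\ge8B$. Finally, $1/r\le e^{Kh}$.
\end{proof}

For the upper bounds we use two published inequalities.
\begin{itemize}
\item \emph{Bernstein's inequality} (Boucheron et al., 2013, Theorem 2.10). Suppose that independent variables satisfy $\sum_iE|X_i|^j\le j!\,v\,b^{j-2}/2$ for all integers $j\ge2$. Then $|\sum_i(X_i-EX_i)|\le\sqrt{2vy}+by$ with probability at least $1-2e^{-y}$.
\item \emph{The relative deviation inequality} (Anthony and Shawe-Taylor, 1993). Suppose that a class of sets has at most $\Gamma$ traces on any $2m$ points. With probability at least $1-4\Gamma e^{-y}$, every set in the class satisfies $m_A\ge m\Pr(A)-2\sqrt{ym\Pr(A)}$.
\end{itemize}

\begin{lemma}\label{lemMD}
The following holds with probability $1-O(n^{-2})$, simultaneously for all $A\in\mathcal A$ on which $\pi_{\bt}\le1/2$. Suppose that $\mu\in[\eps,1]$ and $\zeta\in(0,1/4]$ satisfy $m\mu\Pr(A)\ge V/\zeta^2$. Let $\pi_A$ and $\widetilde\pi_A$ be the averages of $\pi_{\bt}$ and $\pi_{\widetilde{\bt}}$ over the sample points in $A$. Then
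\[
-\eps-C\zeta(\pi_A+\mu)\le\widetilde\pi_A-\pi_A\le2\eps+C\zeta(\pi_A+\mu).
\]
\end{lemma}

\begin{proof}
By Sauer's lemma, the number of traces of $\mathcal A$ on $n$ points is at most
\[
\{k^{2s}(n+1)^{2s+1}\}^4\le e^{12s\log(kn)} .
\]
Let $\eta_A=\sum_{\bx_i\in A}\eta(\bx_i)$. Apply Bernstein's inequality conditionally on the covariates, with $y=V$, and take a union bound. With probability $1-O(n^{-2})$,
\[
|Y_A-\eta_A|\le\sqrt{2V\eta_A}+V\qquad\text{for all }A\in\mathcal A .
\]
This implies $\eta_A\le2Y_A+4V$ and $Y_A\le2\eta_A+2V$, and hence
\[
|Y_A-\eta_A|\le\operatorname{pen}(A)\le C(\sqrt{V\eta_A}+V).
\]
Consequently $D(\widetilde{\bt})\le D(\bt)\le\eps$, so that
\[
|\widetilde\pi_A-\eta_A/m_A|\le\eps+2\operatorname{pen}(A)/m_A .
\]
Also $0\le\eta_A/m_A-\pi_A\le\eps$, because $\pi_{\bt}\le1/2$ on $A$.

Since $m\Pr(A)\ge16V$, the relative deviation inequality with $y=V$ gives $m_A\ge m\Pr(A)/2$. Thus $V/m_A\le2\zeta^2\mu$ and $\operatorname{pen}(A)/m_A\le C\zeta(\pi_A+\mu)$. The claim follows.
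\end{proof}

\begin{lemma}\label{lemTail}
Assume (A1) and (A2). Fix a unit vector $\bd$ and a level $0\le h\le H_1$. Put $b=\bd^T\bb$ and
\[
\mu_h=e^{\beta_0+(\|\bb\|^2-b^2)/2}\int_h^{h+1}e^{bt}\,dt,\qquad
\zeta_1^2=\frac{\log n}{np\,\phi(h+1)},\qquad \zeta_s^2=\frac{s\log(kn)}{np\,\phi(h+1)} .
\]
If $\zeta_1\le1$, then with probability $1-O(n^{-2})$,
\begin{equation}\label{Mh}
|M_h-\mu_h|\le2\eps+C\zeta_1(\mu_h+p+\eps).
\end{equation}
If also $b\ge0$ and $h\ge1$, then with probability $1-O(n^{-2})$,
\begin{equation}\label{refine}
|\widehat b(\bd,h)-b|\le C(re^{-bh}+\zeta_1),\qquad
\|\boldsymbol T(\bd,h)-\bb\|\le C(re^{-bh}+\zeta_s).
\end{equation}
Each bound in (\ref{refine}) requires the bracket on its right to be below a sufficiently small constant.
\end{lemma}

\begin{proof}
Put $S=\beta_0+\bx^T\bb$, $t=\bd^T\bx$ and $\bx_\perp=\bx-t\bd$. If $\eta$ is replaced by $e^S$, the expectations of $M_h$ and $\boldsymbol G_h$ become $\mu_h$ and $\mu_h(\bb-b\bd)$. Now $|\eta-e^S|\le\eps+e^{2S}$, $EU_h(t)=1$, and $\bx_\perp$ is independent of $t$. Taking inner products with unit vectors, we see that both $|EM_h-\mu_h|$ and $\|E\boldsymbol G_h-\mu_h(\bb-b\bd)\|$ are at most
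\[
\eps+Cp^2e^{4B(h+1)}\le2\eps .
\]
The last inequality follows from (A1) and (A2).

Let $\Lambda=1/\phi(h+1)$, and let $X$ be $YU_h(t)$ or a coordinate of $YU_h(t)\bx_\perp$. We have $U_h\le\Lambda$ and $\eta\le e^S+\eps$. Weighting by $e^S$ shifts $\bx_\perp$ by a vector of norm at most $2B$. Hence
\[
E|X|^j\le j!\,C^j\Lambda^{j-1}(\mu_h+p+\eps),\qquad j\ge2 .
\]
Bernstein's inequality with $y=2\log n$ gives (\ref{Mh}). With $y=2\log(kn)$ and a union bound over the coordinates, it also gives, for $\zeta_s\le1$,
\[
\max_{|\mathcal S|\le2s}\big\|\{\boldsymbol G_h-\mu_h(\bb-b\bd)\}_{\mathcal S}\big\|\le2\eps+C\zeta_s(\mu_h+p+\eps).
\]

If $b\ge0$, then $\mu_h\ge pe^{bh}$ and $\mu_h/\mu_{h-1}=e^b\le e^{2B}$. Applying (\ref{Mh}) at $h$ and at $h-1$ proves the first bound in (\ref{refine}). The second follows on dividing the last display by $M_h$ and using
\[
\|[\bz]_s-\bb\|\le2\max_{|\mathcal S|\le2s}\|(\bz-\bb)_{\mathcal S}\| .
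\]
To verify this inequality, take $\mathcal S$ to be the union of the supports of $[\bz]_s$ and $\bb$, and note that $[\bz]_s$ is a best $s$-sparse approximation of $\bz_{\mathcal S}$.
\end{proof}

We shall use the following consequence of the choice of $C_0$:
\begin{equation}\label{levels}
\zeta_s\le e^{-(K+B)H}\le\delta\ \text{ if }h=H-C_0,\qquad
\zeta_1\le e^{-(K+B)H_1}\le\delta_1\ \text{ if }h=H_1-C_0 .
\end{equation}
Indeed, in the first case $\zeta_s^2=\exp\{-(C_0-1)H+O(\log H)\}$. The second case is the same with $H_1$ in place of $H$.

\section{Proofs of the main theorems}

\subsection*{Proof of Theorem~\ref{thmMain}(b)}

By monotonicity we may take $\eps=(1+\gamma)\eps^*$. Define $h$ by $pe^{Bh}=\eps$, so that
\[
h=H+B+B^{-1}\log(1+\gamma).
\]
Draw $\bv$ as in Lemma~\ref{lemInfo} with $(s',k')=(s,k)$. Put $\bt=(\log p,B\bv)$ and $t=\bv^T\bx$.

Where $t\le h$, we have $\pi_{\bt}\le\eps$. There we take $f=(\eps-\pi_{\bt})/(1-2\pi_{\bt})$, which lies in $[0,\eps]$ and gives $\eta=\eps$. Where $t>h$, we take $f=0$, and then $|\eta-\eps|\le\eps e^{B(t-h)}$.

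Let $P_*$ be the law under which $Y$ is independent of $\bx$ and has mean $\eps$. The normal tail bound gives
\[
\KL(P_{\bt,f}^n,P_*^n)\le2n\eps\,E\big[e^{2B(t-h)}I(t>h)\big]\le2n\eps\,e^{-h^2/2}.
\]
Since $np=e^{H^2/2}s\log k$, the right-hand side equals
\[
2s\log k\,\exp\Big\{\frac{H^2+B^2-(h-B)^2}{2}\Big\}\le Ce^{-cH}s\log k .
\]
By Lemma~\ref{lemInfo}, the Bayes risk for $\bb=B\bv$ is $B^2-o(1)$. \qed

\subsection*{Proof of the lower bound in Theorem~\ref{thmMain}(a)}

Put $C_1=K+4B+1$, and let $\be_1$ be the first basis vector.

\emph{The direction.}
Take $h=H+C_1$. Draw $\bv$ as in Lemma~\ref{lemInfo} on the coordinates $2,\dots,k$, with $s'=s-1$. Consider
\[
\bt_*=(\log p,\,B\be_1),\qquad \bt=(\log p,\,B\be_1\cos\psi+B\bv\sin\psi).
\]
Rotate the slope from its first value to its second. For a point whose projection on the plane of rotation has norm at most $h$, let $t$ and $z$ be its coordinates along and across the current slope. Then $t\le h-z^2/(2h)$. The derivative of the risk with respect to the angle is therefore at most
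\[
pB|z|e^{Bt}\le pe^{Bh}B|z|e^{-Bz^2/(2h)}\le pe^{Bh}\sqrt{Bh}
\]
in absolute value. Hence Lemma~\ref{lemMatch} applies with $\psi=c\delta/\sqrt H$, for a small $c$, and its bound is $O(e^{-H}s\log k)$. By Lemma~\ref{lemInfo},
\[
\mathcal R_n(\eps)\ge(1-o(1))B\sin\psi\ge c\delta/\sqrt H .
\]

\emph{The length.}
Take $h=H_1+C_1$ and $\Delta=c\min(\delta_1,1/H)$, and consider
\[
\bt_*=(\log p+\Delta h,\,B\be_1),\qquad \bt=(\log p,\,(B+\Delta)\be_1).
\]
For small $c$ we have $\Delta h\le\log2$, so both points belong to $\Theta_n$. For $t=\be_1^T\bx\le h$,
\[
|\pi_{\bt}-\pi_{\bt_*}|\le2pe^{Bt}\Delta(h-t)\le2p\Delta e^{Bh}/B\le\eps/4,
\]
again for small $c$. The divergence in Lemma~\ref{lemMatch} is now $O(e^{-H_1})$. By Pinsker's inequality, the total variation distance between the two laws of the sample tends to zero. The two-point bound gives $\mathcal R_n(\eps)\ge(1-o(1))\Delta/2$. \qed

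\subsection*{Proof of the upper bound in Theorem~\ref{thmMain}(a)}

The estimators are bounded, and the claimed rate is at least $e^{-O(H)}$. Events whose probability is a negative power of $n$ can therefore be ignored.

Put $\bu=\bb/\|\bb\|$ and $\widetilde{\bu}=\widetilde{\bb}/\|\widetilde{\bb}\|$, and let $\psi\ge0$ be the angle between them. Choose a plane $\mathcal E$ through the origin that contains both vectors and is supported on at most $2s$ coordinates. Let $\bu,\bv$ be an orthonormal basis of $\mathcal E$. We identify a rectangle in $\mathcal E$ with the set of points that project onto it; every such set belongs to $\mathcal A$. By (\ref{small}), both $\pi_{\bt}$ and $\pi_{\widetilde{\bt}}$ are $o(1)$ on all the rectangles below.

\emph{Step 1: a bound valid up to the threshold.}
The estimator $\widetilde{\bt}$ does not depend on $\eps$, so Lemma~\ref{lemMD} also holds with $\bar\eps=(1-\gamma)\eps^*$ in place of $\eps$. Define $c_\gamma>0$ by $e^{-2Bc_\gamma}=1-\gamma$. Put
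\[
h=H+B-c_\gamma,\qquad \nu=e^{\beta_0+\|\bb\|h}\ge pe^{Bh}=e^{Bc_\gamma}\bar\eps .
\]
Let $A=\{h\le\bu^T\bx\le h+1,\ |\bv^T\bx|\le1\}$. Let $\widetilde A$ be its image under the rotation of $\mathcal E$ that takes $\bu$ to $\widetilde{\bu}$. Both sets have the same probability, which is at least $ce^{-h^2/2}/h$. Hence
\[
\frac{m\bar\eps\Pr(A)}{V}\ge\exp\Big\{\frac{H^2-(h-B)^2}{2}-O(\log H)\Big\}=e^{c_\gamma H-O(\log H)}\to\infty .
\]
Lemma~\ref{lemMD} thus applies to both sets, with $\mu=\bar\eps$ and $\zeta=o(1)$.

On $A$ we have $\pi_{\bt}\ge(1-o(1))\nu$, so $\widetilde\pi_A\ge(1-e^{-Bc_\gamma}-o(1))\nu$. On the same set, $\pi_{\widetilde{\bt}}\le C\exp(\widetilde\beta_0+\|\widetilde{\bb}\|h\cos\psi)$.

On $\widetilde A$ we have $\pi_{\bt}\le C\nu$, so $\widetilde\pi_{\widetilde A}\le C\nu$. On the same set, $\pi_{\widetilde{\bt}}\ge\frac12\exp(\widetilde\beta_0+\|\widetilde{\bb}\|h)$.

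Taking logarithms in these comparisons gives
\[
\beta_0+\|\bb\|h-C\le\widetilde\beta_0+\|\widetilde{\bb}\|h\cos\psi\le\widetilde\beta_0+\|\widetilde{\bb}\|h\le\beta_0+\|\bb\|h+C .
\]
Since $\|\widetilde{\bb}\|\ge B$ and $|\widetilde\beta_0-\beta_0|\le\log2$, we conclude that
\begin{equation}\label{coarse}
\psi\le C/\sqrt H,\qquad \big|\,\|\widetilde{\bb}\|-\|\bb\|\,\big|\le C/H .
\end{equation}

\emph{Step 2: the direction.}
We claim that $\psi\le C\delta/\sqrt H$. By (\ref{coarse}), it suffices to consider $\delta$ below a small constant. Take $h=H-C_0$, and consider the three squares of side $1/10$ centred at
\[
h\bu,\qquad (h-1)\bu,\qquad (h-1)\bu+\sqrt h\,\bv .
\]
Each centre has norm at most $h$, so each square $A$ has probability at least $ce^{-(h+1)^2/2}$. On each square, $\pi_{\bt}\ge\mu:=pe^{B(h-2)}/2\ge p$. Moreover,
\[
\frac\eps\mu\le C\delta,\qquad \frac{m\mu\Pr(A)}V\ge e^{(C_0-1)H-O(\log H)}\ge\delta^{-2}.
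\]
Lemma~\ref{lemMD} with $\zeta=\delta$ gives $|\widetilde\pi_A/\pi_A-1|\le C\delta$.

The ratio $\widetilde\pi_A/\pi_A$ is a weighted average of values of $\pi_{\widetilde{\bt}}/\pi_{\bt}$ on the square. By continuity, it is attained at some point of the square. At that point the two logits differ by at most $C\delta$, since both probabilities are $o(1)$.

The difference of the logits is an affine function with gradient $\boldsymbol\Delta=\widetilde{\bb}-\bb$. Each of the three points is within $1/10$ of the centre of its square. Subtracting the values at these points yields
\[
|\bu^T\boldsymbol\Delta|\le C\delta+\|\boldsymbol\Delta\|/5,\qquad
\sqrt h\,|\bv^T\boldsymbol\Delta|\le C\delta+\|\boldsymbol\Delta\|/5 .
\]
Adding the two inequalities shows that $\|\boldsymbol\Delta\|\le C\delta$. The second then gives
\[
\|\widetilde{\bb}\|\sin\psi=|\bv^T\boldsymbol\Delta|\le C\delta/\sqrt h .
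\]
This proves the claim, because $\psi\to0$ by (\ref{coarse}).

\emph{Step 3: the length.}
If $\delta_1>1/H$, Steps 1 and 2 show that $\widetilde{\bb}$ already has the required error.

Otherwise, compute $\widehat b=\widehat b(\widetilde{\bu},h)$ from a second subsample, with $h=H_1-C_0$. By (\ref{coarse}), $b=\|\bb\|\cos\psi\ge B-C/H$, so that $bh\ge BH_1-C$. Lemma~\ref{lemTail} and (\ref{levels}) give $|\widehat b-b|\le C\delta_1$. Therefore
\[
\|\widehat b\,\widetilde{\bu}-\bb\|\le|\widehat b-b|+\|\bb\|\sin\psi\le C(\delta_1+\delta/\sqrt H),
\]
as required. \qed

\subsection*{Proof of Theorem~\ref{thmAlg}}

As before, we ignore events of polynomially small probability. Put $\bu=\bb/\|\bb\|$ and $h=H-C_0$. Note that $r$ is bounded in both parts.

Suppose that $\bd_0^T\bb\ge b_0$ for a constant $b_0>0$. By Lemma~\ref{lemTail} and (\ref{levels}), the vector computed in Step 2 is within $Ce^{-cH}$ of $\bb$. Thus $\bd_1^T\bb\ge B-o(1/H)$, and a second application of the lemma bounds the error of Step 3 by $C\delta$. It remains to obtain such a vector $\bd_0$.

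\emph{Part (a).}
Let $\nu=e^{\beta_0+\|\bb\|^2/2}/p$, which lies between $e^{B^2/2}$ and $2e^{2B^2}$. Then
\[
E\bz=\nu\bb+p^{-1}E[f(\bx)\bx]+o(1),
\]
where the remainder is measured in Euclidean norm. For a unit vector $\bv$, we have $E[f(\bx)\bv^T\bx]\le\eps E(\bv^T\bx)_+=\eps\phi(0)$. The middle term therefore has norm at most $r\phi(0)\le(1-\gamma)\nu\|\bb\|$.

Every coordinate satisfies $E|Yx_l|^j\le j!\,C^jp$, so Bernstein's inequality gives
\[
\|\bz-E\bz\|_\infty\le C\sqrt{\log(kn)/(np)} .
\]
By (A1), this error has norm $o(1)$ on every set of at most $\lceil s\log n\rceil$ coordinates. If $\mathcal S$ is the retained set, it follows that
\[
\|\bz_{\mathcal S}\|\le2\nu\|\bb\|+o(1),\qquad \bu^T\bz\ge\gamma\nu\|\bb\|-o(1).
\]
Each discarded entry has absolute value at most $\|\bz_{\mathcal S}\|/\sqrt{s\log n}$, and $\|\bu\|_1\le\sqrt s$. Hence $\bu^T\bz_{\mathcal S}=\bu^T\bz+o(1)$, and $\bd_0^T\bb\ge\gamma B/3$. Each step of the algorithm takes $O(nk)$ operations.

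\emph{Part (b).}
We take candidate directions from singular vectors of Hermite tensors, an idea used for half-spaces by Diakonikolas et al.\ (2022). Choose an even $J$ with $B^2J/2\ge2e^{2B^2}+\bar r$. Put $t=\bu^T\bx$ and $P(t)=t^J/Et^J$. Since $\eta\ge(1-2\eps)\pi_{\bt}$,
\[
\frac{E[\eta P(t)]}p\ge E[P(t)\cosh(Bt)]-o(1)\ge1+\frac{B^2(J+1)}2-o(1).
\]
On the other hand, $E\eta/p\le2e^{2B^2}+\bar r$. Therefore $E[\eta\{P(t)-1\}]/p\ge1$.

Let $\boldsymbol{\mathcal H}_j(\bx)$ be the normalized Hermite tensor of order $j$, so that $\langle\boldsymbol{\mathcal H}_j(\bx),\bu^{\otimes j}\rangle$ is the $j$th orthonormal Hermite polynomial of $t$. Put $\boldsymbol Z_j=p^{-1}E[Y\boldsymbol{\mathcal H}_j(\bx)]$. The polynomial $P-1$ is a fixed combination of the Hermite polynomials of degrees $1,\dots,J$. Hence $|\langle\boldsymbol Z_j,\bu^{\otimes j}\rangle|\ge c$ for some $1\le j\le J$. By Bessel's inequality, $\|\boldsymbol Z_j\|_F\le(E\eta^2)^{1/2}/p\le C$.

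Let $\widehat{\boldsymbol Z}_j$ be the sample version of $\boldsymbol Z_j$. The entries of $\boldsymbol{\mathcal H}_j$ have bounded fourth moments, so the Cauchy--Schwarz inequality gives
\[
E\|\widehat{\boldsymbol Z}_j-\boldsymbol Z_j\|_F^2\le Ck^j/(np)\le Cn^{-a}.
\]
By Markov's inequality, $\widehat{\boldsymbol Z}_j$ satisfies the same two bounds as $\boldsymbol Z_j$, with other constants, with probability $1-O(n^{-a})$.

View $\widehat{\boldsymbol Z}_j$ as a $k\times k^{j-1}$ matrix, with singular values $\sigma_i$ and left singular vectors $\bv_i$. Then
\[
c^2\le\|\widehat{\boldsymbol Z}_j^T\bu\|^2=\sum_i\sigma_i^2(\bv_i^T\bu)^2\le C^2\max_i(\bv_i^T\bu)^2 .
\]
The vectors $\pm\bv_i$, for $1\le j\le J$, thus form a list of at most $2kJ$ directions. One of them satisfies $\bd^T\bb\ge2b_0$, for a constant $b_0>0$.

On a new subsample, choose the member $\bd_0$ of the list with the largest $M_h$. Since $k\le n$, the bound (\ref{Mh}) holds for the whole list with probability $1-O(1/n)$. The good direction has $M_h\ge pe^{2b_0h}/2$, whereas any direction with $\bd^T\bb<b_0$ has $M_h\le Cpe^{b_0h}$. Hence $\bd_0^T\bb\ge b_0$. For fixed $J$, all these computations take polynomial time. \qed

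\subsection*{Proof of Theorem~\ref{thmSQ}}

We use the hidden direction method of Diakonikolas et al.\ (2017). Put $\tau=n^{-L}$, and choose a fixed integer $J$ such that $8s^{-(J+1)/4}\le\tau^2$ for large $n$. Let $t$ be standard normal and write $\pi_0(t)=\pi(\log p+Bt)$.

Let $\chi$ vanish outside $[-1,1]$ and be a polynomial of degree at most $J$ on that interval, chosen so that
\[
E[\chi(t)t^j]=(1-\eps)E[\pi_0(t)t^j],\qquad j=0,\dots,J .
\]
The matrix of this linear system is a fixed invertible Gram matrix, and the right-hand side is $O(p)$. Thus $\chi$ exists and $\|\chi\|_\infty=O(p)=o(\eps)$.

Take $f=\eps/2-\chi/(1-2\pi_0)$ on $[-1,1]$ and $f=\eps/2$ elsewhere. Then $0\le f\le\eps$ and
\[
\eta=\eps/2+g(t),\qquad g=(1-\eps)\pi_0-\chi .
\]
The function $g$ is bounded by one and is orthogonal to all polynomials of degree at most $J$.

Draw $\bu$ uniformly from $\{\pm s^{-1/2}\}^s\times\{0\}^{k-s}$. Use the above construction with $\bb=B\bu$ and $t=\bu^T\bx$, and write $g_{\bu}=g(\bu^T\bx)$. The Hermite expansion gives $|E_{\bx}g_{\bu}g_{\bv}|\le|\bu^T\bv|^{J+1}$. For independent draws $\bu$ and $\bv$, Hoeffding's inequality gives $\Pr(|\bu^T\bv|>s^{-1/4})\le2e^{-\sqrt s/2}$.

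Let $P_*$ be the law with $\eta\equiv\eps/2$. For a query $q$, put $q_1=q(\cdot,1)-q(\cdot,0)$. The expectation of $q$ under the model indexed by $\bu$ differs from its expectation under $P_*$ by $E_{\bx}q_1g_{\bu}$. Let $\mathcal U$ be the set of $\bu$ for which this difference exceeds $\tau$, and let $\varrho$ be its prior probability. Since $|q_1|\le2$, the Cauchy--Schwarz inequality gives
\[
\tau^2\varrho^2\le4E_{\bx}\big(E_{\bu}[g_{\bu}I(\bu\in\mathcal U)]\big)^2\le4\varrho^2s^{-(J+1)/4}+8e^{-\sqrt s/2}.
\]
Hence $\varrho\le4e^{-\sqrt s/4}/\tau$. The same bound holds for differences below $-\tau$.

Answer each query by its expectation under $P_*$ whenever that answer is valid. Condition on the random choices of the algorithm, and consider its run when all answers are the expectations under $P_*$. By a union bound, this is its actual run except with prior probability at most $8n^Le^{-\sqrt s/20}=o(1)$.

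The output of that run does not depend on $\bu$. We may project it onto the ball of radius $B$, which does not increase the error. Its squared error is then at most $4B^2$, and has prior mean at least $B^2$ because $E\bu=\boldsymbol0$. The prior mean of the actual squared error is therefore at least $B^2-o(1)$, and some $\bu$ attains this bound. \qed

\section*{References}
\begin{list}{}{\leftmargin=1.5em\itemindent=-1.5em\itemsep=1pt}\small
\item Anthony, M. and Shawe-Taylor, J. (1993). A result of Vapnik with applications. \emph{Discrete Applied Mathematics}, 47, 207--217.
\item Basu, A., Ghosh, A., Jaenada, M. and Pardo, L. (2021). Robust adaptive Lasso in high-dimensional logistic regression. arXiv:2109.03028.
\item Basu, A., Harris, I. R., Hjort, N. L. and Jones, M. C. (1998). Robust and efficient estimation by minimising a density power divergence. \emph{Biometrika}, 85, 549--559.
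\item Bianco, A. M., Boente, G. and Chebi, G. (2022). Penalized robust estimators in sparse logistic regression. \emph{TEST}, 31, 563--594.
\item Boucheron, S., Lugosi, G. and Massart, P. (2013). \emph{Concentration Inequalities}. Oxford University Press.
\item Chamberlain, G. (1986). Asymptotic efficiency in semi-parametric models with censoring. \emph{Journal of Econometrics}, 32, 189--218.
\item Chandrasekaran, G., Kontonis, V., Stavropoulos, K. and Tian, K. (2025). Learning noisy halfspaces with a margin: Massart is no harder than random. arXiv:2501.09851.
\item Chen, M., Gao, C. and Ren, Z. (2018). Robust covariance and scatter matrix estimation under Huber's contamination model. \emph{Annals of Statistics}, 46, 1932--1960.
\item Chen, S., Koehler, F., Moitra, A. and Yau, M. (2020). Classification under misspecification: halfspaces, generalized linear models, and connections to evolvability. arXiv:2006.04787.
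\item Chi, E. C. and Scott, D. W. (2014). Robust parametric classification and variable selection by a minimum distance criterion. \emph{Journal of Computational and Graphical Statistics}, 23, 111--128.
\item Copas, J. B. (1988). Binary regression models for contaminated data. \emph{Journal of the Royal Statistical Society B}, 50, 225--265.
\item Diakonikolas, I., Gao, C., Kane, D. M., Pensia, A. and Xie, D. (2026). Robust regression with adaptive contamination in response: optimal rates and computational barriers. arXiv:2604.04228.
\item Diakonikolas, I., Kane, D. M., Kontonis, V., Tzamos, C. and Zarifis, N. (2022). Learning general halfspaces with general Massart noise under the Gaussian distribution. \emph{Proceedings of STOC}.
\item Diakonikolas, I., Kane, D. M. and Stewart, A. (2017). Statistical query lower bounds for robust estimation of high-dimensional Gaussians and Gaussian mixtures. \emph{Proceedings of FOCS}.
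\item Hung, H., Jou, Z.-Y. and Huang, S.-Y. (2018). Robust mislabel logistic regression without modeling mislabel probabilities. \emph{Biometrics}, 74, 145--154.
\item Kearns, M. (1998). Efficient noise-tolerant learning from statistical queries. \emph{Journal of the ACM}, 45, 983--1006.
\item Liu, T. and Tao, D. (2016). Classification with noisy labels by importance reweighting. \emph{IEEE Transactions on Pattern Analysis and Machine Intelligence}, 38, 447--461.
\item Ma, T., Verchand, K. A., Berrett, T. B., Wang, T. and Samworth, R. J. (2024). Estimation beyond missing (completely) at random. arXiv:2410.10704.
\item Massart, P. and N\'ed\'elec, \'E. (2006). Risk bounds for statistical learning. \emph{Annals of Statistics}, 34, 2326--2366.
\item Owen, A. B. (2007). Infinitely imbalanced logistic regression. \emph{Journal of Machine Learning Research}, 8, 761--773.
\item Wang, H. (2020). Logistic regression for massive data with rare events. \emph{Proceedings of ICML}.
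\item Yatracos, Y. G. (1985). Rates of convergence of minimum distance estimators and Kolmogorov's entropy. \emph{Annals of Statistics}, 13, 768--774.
\end{list}

\end{document}
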